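\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathds{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Null}{\mathrm{Null}}

\begin{document}

\title{The Price of Regularity in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
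Nonlinear programming methods become distributed algorithms when they are applied to a lifted problem in which every agent has its own copy of the unknown. In the formulation of Matei and Baras the constraints that tie the copies together are redundant, so the lifted minimizers are not regular. We determine the cost of removing this defect by choosing other local linear constraints. Consider a random network of $N$ agents, each with the same fixed number $d\geq 3$ of neighbors. With high probability the usual constraints have bounded condition number, while the best condition number of linearly independent constraints of fixed range is $\Theta(\log N)$. The lower bound allows any number of suitably normalized auxiliary variables. The matching construction uses none, and it improves on spanning trees, which cost $\Omega(\sqrt N)$. On an unconstrained quadratic problem, without auxiliary variables, regularity therefore raises the best time constants of the Lagrangian and augmented Lagrangian iterations from $\Theta(1)$ to $\Theta(\log^2N)$ and $\Theta(\log N)$. We also prove an $\Omega(\log N)$ iteration bound, valid with local linear equality constraints, for methods that move only in response to nearby residuals of a regular formulation. If auxiliary variables are allowed, the factor $\log N$ in the condition number is the worst possible over all networks.
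\end{abstract}

\section{Introduction}

In multi-agent optimization, a group of agents minimizes a sum of private costs under private constraints while communicating only over the edges of a graph. A common design gives each agent a copy of the unknown, adds constraints that force the copies to agree, and applies a centralized method to the resulting \emph{lifted} problem.

Matei and Baras \cite{MB} carry out this program for non-convex problems with equality constraints, using two Lagrangian methods and the method of multipliers. They impose agreement along every edge. These equations are linearly dependent, so no minimizer of the lifted problem is regular. The textbook theorems \cite{Ber82,Ber99} then have to be reworked, and the attractor of the iterations is an affine set instead of a point. The authors attribute the loss of regularity to the distributed formulation. One of its apparent costs can be avoided, since the method of multipliers can converge superlinearly without a constraint qualification \cite{FS}. Other costs remain: the multipliers are not unique, and the Jacobian of the optimality conditions is singular.

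The most direct improvement of \cite{MB} would thus be a lifted problem that is local, regular, and as quickly solved as the original one. Keeping only the edges of a spanning tree gives regularity, but it is slow on well-connected networks. There are many other possibilities, however. A constraint may involve a whole neighborhood, its coefficients may be optimized with knowledge of the entire graph, and the agents may keep auxiliary variables.

In this paper we show that on networks of logarithmic girth and minimum degree three, and on random networks of fixed degree, none of these possibilities gives a condition number of order smaller than $\log N$. We also show that this order can be attained. Table \ref{tab} summarizes the outcome for random networks.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Agreement constraints} & \textbf{Regular} & \textbf{Condition number} & \textbf{Lagrangian} & \textbf{Augmented Lagrangian}\\ \hline
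all edges \cite{MB} & no & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\ \hline
any weighted spanning tree & yes & $\Omega(\sqrt N)$ & $\Omega(N)$ & $\Omega(\sqrt N)$\\ \hline
best regular, of fixed range & yes & $\Theta(\log N)$ & $\Theta(\log^2N)$ & $\Theta(\log N)$\\ \hline
\end{tabular}
\caption{Random networks of fixed degree $d\geq3$, without auxiliary variables. The last two columns give the optimally tuned time constants on an unconstrained quadratic problem.}
\label{tab}
\end{table}

The complexity bounds of \cite{Scaman}, and their extensions to affine constraints \cite{Yar}, are expressed through condition numbers and are proved by choosing a bad network or a bad constraint matrix. The influence of the topology on given algorithms is studied in \cite{Chow,FB}. Here the network is given, and we optimize over the formulation. Sparsified Cholesky factorization \cite{LPS} shows that well-conditioned independent agreement constraints with $O(N)$ nonzero coefficients exist, but these constraints need not be local in the network. In coding theory, redundant checks are known to be necessary for local testability in the Hamming metric \cite{BGKSV}.

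The closest earlier argument comes from coarse index theory. Higson \cite{Higson} and Willett and Yu \cite{WY} prove that the averaging projections of certain expander sequences are not in the image of the coarse assembly map. They pass to covering spaces and combine Atiyah's $L^2$-index theorem \cite{Atiyah} with localization of the operator norm. We borrow this strategy, and the qualitative fact that regular formulations cannot stay uniformly well conditioned on expanders of growing girth is implicit in \cite{WY}. Our contributions are a bound linear in the girth, a version for algorithms that does not involve conditioning, and constructions that match the bound. The proofs use no $K$-theory.

Section \ref{sec:problem} describes the model and Section \ref{sec:main} states the results. The lower bounds are proved in Section \ref{sec:lower} and the constructions are given in Section \ref{sec:upper}. The Appendix contains the remaining proofs.

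\emph{Notations and definitions}: We write $A'$ for the transpose, $\otimes$ for the Kronecker product and $\one$ for the all-ones vector. Norms are Euclidean or induced by the Euclidean norm. The smallest \emph{nonzero} singular value of $A$ is $\sigma(A)$, and $\kappa(A)=\|A\|/\sigma(A)$ is the condition number. The vector $w|_U$ agrees with $w$ on the set of vertices $U$ and is zero elsewhere. Distances in graphs are path lengths, and balls are closed. The girth is the length of a shortest cycle. ``With high probability'' means with probability tending to one as $N\to\infty$.

\section{Problem description}
\label{sec:problem}

\subsection{Communication model}

The $N\geq2$ agents are the vertices of a connected undirected graph $\G$ with unweighted Laplacian $L$. We call $\G$ a \emph{$(d,\gamma)$-expander} if its degrees are at most $d$ and the second smallest eigenvalue of $L$ is at least $\gamma>0$. The lower bounds concern networks that look like trees on a large scale, possibly after some agents are merged.

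\begin{definition}
\label{def:tree}
The network $\G$ is \emph{$g$-tree-like} if there are a finite connected graph $\cH$ with no cycle shorter than $g$, and a map $\varphi$ from the agents to the vertices of $\cH$, such that
\begin{enumerate}[(a)]
\item neighbors are mapped to equal or adjacent vertices;
\item at most $N/100$ agents are mapped into any ball of radius $g/3$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{pro:examples}
(a) A graph with minimum degree at least three and girth at least $g\geq100$ is $g$-tree-like.
(b) For each fixed $d\geq3$ there is $\gamma>0$ such that, with high probability, a uniformly random graph with all degrees equal to $d$ is a $(d,\gamma)$-expander and is $g$-tree-like with $g=\lfloor\frac1{10}\log_{d-1}N\rfloor$.
\end{proposition}

\subsection{Optimization model}

Agent $i$ knows a twice continuously differentiable cost $f_i:\R^n\to\R$. Each of the first $m$ agents, $0\leq m\leq N$, also knows a constraint function $h_i:\R^n\to\R$ of the same class. The problem is
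\[
(\texttt{P})\qquad \min_{x\in\R^n}\ \sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad h_i(x)=0,\ \ i=1,\ldots,m.
\]
In a lifted problem, agent $i$ holds $z_i=(x_i,y_i)$, where $x_i\in\R^n$ is its copy of $x$ and $y_i$ is an auxiliary vector of any finite dimension. We write $\bz=(\bx,\by)$ for all the variables. A matrix whose rows and columns are assigned to vertices of a graph has \emph{range} $r$, a positive integer, if an entry is zero whenever its row and column are assigned to vertices at distance greater than $r$.

\begin{definition}
A \emph{lift} is a matrix $\bA$ acting on $\bz$, with each row assigned to an agent, such that
\[
\Null(\bA)=\{(\one\otimes x,\,Yx)\ |\ x\in\R^n\}
\]
for some matrix $Y$. It is \emph{regular} if its rows are linearly independent, \emph{plain} if there are no auxiliary variables, and \emph{balanced} if $\|Yx\|\leq\|\one\otimes x\|$ for all $x$.
\end{definition}

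Balance is a choice of units. It holds for plain lifts, and it can always be arranged by rescaling $\by$. The lift of \cite{MB} is $\bS=S\otimes I$, where $S$ has a row $s_{ij}(x_i-x_j)$ for each ordered pair of neighbors. It is plain, has range one, and is not regular. We take all $s_{ij}$ equal. Then $S'S$ is a multiple of $L$, and $\kappa(\bS)^2\leq2d/\gamma$ on a $(d,\gamma)$-expander.

With $\mathbf F(\bz)=\sum_if_i(x_i)$ and $\bh(\bz)=(h_i(x_i))_{i\leq m}$, every lift gives a problem equivalent to $(\texttt{P})$:
\[
(\texttt{P}_{\bA})\qquad \min_{\bz}\ \mathbf F(\bz)\quad\text{subject to}\quad \bh(\bz)=0,\quad \bA\bz=0.
\]

\begin{proposition}
\label{pro:regular}
Let $x^*$ be a local minimizer of $(\texttt{P})$ at which the $\nabla h_i(x^*)$ are linearly independent, with multiplier $\bmu^*$. The multipliers of $(\texttt{P}_{\bA})$ at $\bz^*=(\one\otimes x^*,Yx^*)$ form a set $\{\bmu^*\}\times(\blam^*+\Null(\bA'))$. The constraint gradients at $\bz^*$ are linearly independent if and only if $\bA$ is regular.
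\end{proposition}
\begin{IEEEproof}
The vector $\nabla\mathbf F(\bz^*)+\nabla\bh(\bz^*)\bmu^*$ is orthogonal to $\Null(\bA)$, so it equals $-\bA'\blam^*$ for some $\blam^*$. Suppose that $\nabla\bh(\bz^*)u+\bA'v=0$. Taking inner products with $\Null(\bA)$ gives $\sum_iu_i\nabla h_i(x^*)=0$. Hence $u=0$ and $\bA'v=0$, which proves both claims.
\end{IEEEproof}

Let $\mathcal L_c=\mathbf F+\bmu'\bh+\blam'\bA\bz+\frac c2(\|\bh\|^2+\|\bA\bz\|^2)$. The first two algorithms of \cite{MB}, written for a general lift, are
\begin{equation}
\label{eq:alg}
\bz_{k+1}=\bz_k-\alpha\nabla_{\bz}\mathcal L_c(\bz_k,\bmu_k,\blam_k),\qquad
\bmu_{k+1}=\bmu_k+\alpha\bh(\bz_k),\qquad
\blam_{k+1}=\blam_k+\alpha\bA\bz_k.
\end{equation}
Algorithm $(\texttt{A}_1)$ has $c=0$ and Algorithm $(\texttt{A}_2)$ has $c>0$. Algorithm $(\texttt{A}_3)$, the method of multipliers, alternates between a sequence of gradient steps on $\mathcal L_{c}$ and a multiplier update with step $c$.

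We measure speed on the \emph{test problems}
\begin{equation}
\label{eq:test}
f_i(x)=\tfrac12\|x-a_i\|^2,\qquad h_i(x)=q_i'x,\qquad \sum_{i=1}^Na_i=0,
\end{equation}
where $m<n$ and $q_1,\ldots,q_m$ are linearly independent. The solution is $\bz^*=0$. A \emph{local start} has $x_{i,0}=a_i$, zero multipliers, and any $\by_0$.

For a plain lift and $m=0$, iteration (\ref{eq:alg}) is affine. The component of $\blam$ in $\Null(\bA')$ is constant and has no effect. Let $\rho$ be the spectral radius of the iteration on the remaining variables. The \emph{time constant} $t_j(\bA)$ of $(\texttt{A}_j)$, $j=1,2$, is the infimum of $1/(1-\rho)$ over all parameters of the algorithm and all positive multiples of $\bA$ for which $\rho<1$.

\section{Main results}
\label{sec:main}

\subsection{Lower bounds for regular lifts}

A regular lift has exactly $n$ fewer rows than columns. A deficit of one row is enough for the first theorem.

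\begin{theorem}
\label{thm:cond}
Let $\G$ be $g$-tree-like. Every balanced lift $\bA$ of range $r$ with fewer rows than columns, and in particular every regular balanced lift of range $r$, satisfies
\[
\kappa(\bA)\geq\frac{g}{100\,r}.
\]
\end{theorem}

A large condition number does not by itself exclude a fast method, since a few small singular values can be handled by well-chosen step-sizes. The second theorem bounds the progress of the methods directly.

The \emph{residual} of agent $i$ consists of its components of $\nabla_{\bz}\mathcal L_0$, $\bh(\bz)$ and $\bA\bz$. We say that a computation has \emph{reach} $T$ if it leaves $z_i$ unchanged whenever all agents within distance $T$ of $i$ have zero initial residual. Nothing else is assumed about it.

For a lift of range $r$, a gradient step or a multiplier update changes variables only within distance $r$ of a nonzero residual. A residual depends only on variables within distance $r$. By induction, any $k$ such steps have reach $2rk$. This covers $(\texttt{A}_1)$, $(\texttt{A}_2)$ and $(\texttt{A}_3)$, even with momentum and with step-sizes and penalties chosen adaptively from global information.

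\begin{theorem}
\label{thm:rounds}
Fix $m<n$ and linearly independent $q_1,\ldots,q_m$.
\begin{enumerate}[(a)]
\item Let $\G$ be $g$-tree-like with $g\geq100r$, and let $\bA$ be any regular lift of range $r$, balanced or not. There are a test problem (\ref{eq:test}) and a local start $\bz_0\neq\bz^*$ from which every computation of reach at most $g/100$ returns a point $\bz$ with
\[
\|\bz-\bz^*\|\geq0.9\,\|\bz_0-\bz^*\|.
\]
\item On any network, scale the constraints so that $\|\bS\|^2=1/8$ and $\|q_i\|^2\leq1/8$. For every test problem (\ref{eq:test}), Algorithm $(\texttt{A}_1)$ with the lift $\bS$, step $\alpha=1$ and the local start satisfies
\[
\|\bz_{k+1}-\bz^*\|\leq\frac{2\kappa(\bS)}{\sqrt k}\,\|\bz_0-\bz^*\|,\qquad k\geq1.
\]
\end{enumerate}
\end{theorem}

On the random networks of Proposition \ref{pro:examples}, the lift $\bS$ thus halves the error in a bounded number of steps. Every regular lift of fixed range needs $\Omega(\log N)$ steps in the worst case.

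\subsection{Regular lifts that match the bounds}

\begin{theorem}
\label{thm:general}
Every connected network of radius $D$ has a regular balanced lift $\bA$ of range one, with $nD$ auxiliary variables per agent, such that $\kappa(\bA)\leq4D$. Moreover, for every balanced lift $\hat\bA$ of range $r$ on the same network, regular or not,
\[
\kappa(\bA)\leq8r\ln(4N)\,\kappa(\hat\bA).
\]
\end{theorem}

On expanders the auxiliary variables can be dispensed with.

\begin{theorem}
\label{thm:plain}
Every $(d,\gamma)$-expander has a plain regular lift $\bA$ of range one with $\kappa(\bA)\leq C(d,\gamma)\log N$. In this lift one agent has no agreement constraint, and each other agent requires its copy to equal a fixed convex combination of the copies of its neighbors.
\end{theorem}

Two elementary facts, proved in the Appendix, convert these bounds into Table \ref{tab}.

\begin{proposition}
\label{pro:rates}
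(a) A plain lift with condition number $\kappa$ has $\kappa^2/2\leq t_1\leq4\kappa^2$ and $\kappa/2\leq t_2\leq(\kappa+1)/2$.
(b) The lift given by the edges of a spanning tree, with any positive weights, has $\kappa^2\geq3N/16$.
\end{proposition}

\begin{corollary}
\label{cor:main}
Fix $d\geq3$ and $r\geq1$. For a uniformly random network with all degrees equal to $d$, the following hold with high probability, with constants independent of $n$.
\begin{enumerate}[(a)]
\item The quantities $\kappa(\bS)$, $t_1(\bS)$ and $t_2(\bS)$ are $\Theta(1)$.
\item The infimum of $\kappa$ over regular balanced lifts of range $r$ is $\Theta(\log N)$.
\item Over plain regular lifts of range $r$, the infima of $\kappa$, $t_1$ and $t_2$ are $\Theta(\log N)$, $\Theta(\log^2N)$ and $\Theta(\log N)$, respectively.
\end{enumerate}
The same holds for every family of $(d,\gamma)$-expanders with minimum degree at least three and girth $\Omega(\log N)$.
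\end{corollary}
\begin{IEEEproof}
Proposition \ref{pro:examples} gives $\kappa(\bS)=O(1)$ and $g=\Omega(\log N)$. Apply Theorems \ref{thm:cond} and \ref{thm:plain}, and then Proposition \ref{pro:rates}(a).
\end{IEEEproof}

\subsection{Considerations on the assumptions}

The row count in Theorem \ref{thm:cond} is sharp. The plain lift $L\otimes I$ has range one, has as many rows as columns, and has condition number $\kappa(\bS)^2$. For $n=1$, a single redundant equation therefore lowers the best condition number on a random network from order $\log N$ to order one.

The tree-like hypothesis cannot be replaced by expansion. Lemma \ref{lem:core} gives arbitrarily large expanders of bounded degree that have plain regular lifts of range one with $\kappa\leq33$. Their diameter is also of order $\log N$, so the lower bound is not a consequence of the diameter.

Nonlinear agreement constraints do not help the conditioning. Suppose that continuously differentiable constraints of range $r$ define the set $\{\one\otimes x\}$ and have independent gradients at a point of it. Their Jacobian at that point is a plain regular lift, to which Theorem \ref{thm:cond} applies.

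We also note the limits of the results. The condition numbers refer to the agreement constraints, and the time constants are for $m=0$. The constraints $h_i$ can create further slow modes, with $\bS$ as well. Theorem \ref{thm:rounds}(a) concerns methods driven by the residuals of the chosen lift, not arbitrary protocols. The constructions use knowledge of the whole graph. We do not know whether a logarithmic loss can be achieved on every network without auxiliary variables.

\section{Analysis of the lower bounds}
\label{sec:lower}

\subsection{Supporting result}

Both lower bounds follow from one fact. On a graph without short cycles, a local system with fewer equations than unknowns has an approximate solution supported in a small ball.

\begin{lemma}
\label{lem:local}
Let $\cH$ be a finite connected graph with no cycle shorter than $g\geq100r$. Put $R=\lfloor g/4\rfloor$ and $T=\lfloor g/100\rfloor$. Let $B$ be a real matrix of range $r$ on $\cH$ with fewer rows than columns.
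\begin{enumerate}[(a)]
\item There is $w\neq0$, supported in a ball of radius $R+r$, with $\|Bw\|\leq(7r/R)\|B\|\|w\|$.
\item There are $w\neq0$, supported in a ball of radius $R+r$, and a subset $K$ of that ball, such that $\|w|_K\|^2\geq\frac56\|w\|^2$ and $Bw$ vanishes within distance $T$ of $K$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Note that $R\geq25r$, $R\geq0.24g$ and $R+2r\leq0.27g$. Let $\varpi:\mathcal T\to\cH$ be the universal covering tree. Distinct vertices of $\mathcal T$ with the same image are at distance at least $g$. Hence $\varpi$ maps each ball of radius less than $g/2$ bijectively onto the corresponding ball of $\cH$. Define an operator $\tilde B$ by the blocks
\[
\tilde B_{uv}=B_{\varpi(u)\varpi(v)}\ \text{ if }u,v\text{ are at distance at most }r,\qquad \tilde B_{uv}=0\ \text{ otherwise}.
\]
It is bounded on square-summable vectors, because $\mathcal T$ has bounded degree and there are finitely many distinct blocks.

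\emph{Step 1: a square-summable null vector on the tree.}
Let $\mathcal F$ contain one preimage of each vertex of $\cH$. The group of deck transformations acts freely and transitively on each fiber of $\varpi$. For an operator $X$ invariant under this group, set $\tau(X)=\sum_{u\in\mathcal F}\mathrm{tr}\,X_{uu}$. If $X$ and $Z$ are invariant and have finite range, then, summing over deck transformations $\delta$,
\[
\tau(XZ)=\sum_{u,v\in\mathcal F}\sum_\delta\mathrm{tr}\,(X_{u,\delta v}Z_{\delta v,u})
=\sum_{u,v\in\mathcal F}\sum_\delta\mathrm{tr}\,(Z_{v,\delta^{-1}u}X_{\delta^{-1}u,v})=\tau(ZX).
\]
In particular $\tau((\tilde B'\tilde B)^j)=\tau((\tilde B\tilde B')^j)$ for $j\geq1$. For $j=0$ the two sides are the numbers of columns and of rows of $B$. Take $\epsilon>0$ with $\epsilon\|\tilde B\|^2\leq1$. For every $k$,
\[
\tau\big((I-\epsilon\tilde B'\tilde B)^k\big)\geq1+\tau\big((I-\epsilon\tilde B\tilde B')^k\big)\geq1.
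\]
By the spectral theorem, $(I-\epsilon\tilde B'\tilde B)^k$ converges strongly to the orthogonal projection on $\Null(\tilde B)$. This projection has $\tau\geq1$, so it is nonzero. Fix a square-summable $\phi\neq0$ with $\tilde B\phi=0$.

\emph{Step 2: cutting the tree into cells.}
Choose a root of $\mathcal T$, and let $\ell(u)$ be the distance of $u$ from it. For $t\in\mathds Z$ define the slab $\Sigma_t=\{u\ |\ t\leq\ell(u)<t+R\}$. Partition it into \emph{cells} according to the ancestor at level $\max\{t-r,0\}$. A cell lies within distance $R+r$ of that ancestor. Two cells of the same slab are more than $2r$ apart.

Let $\xi$ be supported in a cell, and let $\varpi_*$ denote summation over fibers. The definition of $\tilde B$ gives the first identity below. The other two hold because $\xi$ and $\tilde B\xi$ are supported in a ball of radius $R+2r$, on which $\varpi$ is injective:
\begin{equation}
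\label{eq:push}
B\varpi_*\xi=\varpi_*\tilde B\xi,\qquad\|\varpi_*\xi\|=\|\xi\|,\qquad\|B\varpi_*\xi\|=\|\tilde B\xi\|.
\end{equation}
Vectors supported in different cells of a slab have images under $\tilde B$ with disjoint supports. Thus $\|\tilde B\xi\|\leq\|B\|\|\xi\|$ whenever $\xi$ is supported in a slab.

For an arbitrary $\xi$, the vectors $\tilde B(\xi|_{\Sigma_t})$ and $\tilde B\xi$ agree at $u$ when $t+r\leq\ell(u)<t+R-r$. Summing over $t$ gives
\[
(R-2r)\|\tilde B\xi\|^2\leq\sum_t\|\tilde B(\xi|_{\Sigma_t})\|^2\leq R\|B\|^2\|\xi\|^2.
\]
Therefore $\|\tilde B\|\leq\sqrt2\|B\|$.

\emph{Step 3: a smooth cut gives (a).}
Let $\chi(s)=\sin\frac{\pi(s+1)}{R+1}$ for integers $0\leq s<R$, and $\chi(s)=0$ otherwise. This is the first Dirichlet eigenvector of a path, so
\begin{equation}
\label{eq:sine}
\sum_s(\chi(s+1)-\chi(s))^2=4\sin^2\Big(\frac{\pi}{2R+2}\Big)\sum_s\chi(s)^2\leq\frac{\pi^2}{R^2}\sum_s\chi(s)^2.
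\end{equation}
Let functions of $\ell$ act by multiplication. Put $\phi_t=\chi(\ell-t)\phi$, which is supported in $\Sigma_t$, and put $\Phi(\theta)=e^{-\mathrm i\theta\ell}\tilde Be^{\mathrm i\theta\ell}\phi$. The function $\Phi$ is a vector-valued trigonometric polynomial of degree at most $r$. It is bounded by $\sqrt2\|B\|\|\phi\|$, and $\Phi(0)=0$. Bernstein's inequality $\max|p'|\leq r\max|p|$, applied to its inner products with unit vectors, yields
\[
\|\Phi(\theta)\|\leq\sqrt2\,r|\theta|\,\|B\|\|\phi\|\leq\frac{\pi r}{\sqrt2}\,|e^{\mathrm i\theta}-1|\,\|B\|\|\phi\|,\qquad|\theta|\leq\pi.
\]
With $\hat\chi(\theta)=\sum_s\chi(s)e^{-\mathrm is\theta}$ we have $\sum_te^{\mathrm it\theta}\phi_t=\hat\chi(\theta)e^{\mathrm i\theta\ell}\phi$. Parseval's identity and (\ref{eq:sine}) now give
\[
\sum_t\|\tilde B\phi_t\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\chi(\theta)|^2\|\Phi(\theta)\|^2d\theta
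\leq\frac{\pi^4r^2}{2R^2}\|B\|^2\|\phi\|^2\sum_s\chi(s)^2
=\frac{\pi^4r^2}{2R^2}\|B\|^2\sum_t\|\phi_t\|^2.
\]
Both sums over $t$ split into sums over cells, and $\pi^4/2<49$. Hence some nonzero restriction $\xi$ of a $\phi_t$ to a cell satisfies $\|\tilde B\xi\|\leq(7r/R)\|B\|\|\xi\|$. By (\ref{eq:push}), $w=\varpi_*\xi$ proves (a).

\emph{Step 4: a sharp cut gives (b).}
The \emph{core} of a cell of $\Sigma_t$ consists of its vertices with $t+r+T\leq\ell<t+R-r-T$. Every vertex belongs to $R$ slabs, and it belongs to a core in $R-2r-2T\geq\frac56R$ of them. By averaging, there is a cell $Q$ with core $Q_0$ such that $\xi=\phi|_Q\neq0$ and $\|\phi|_{Q_0}\|^2\geq\frac56\|\xi\|^2$. Set $w=\varpi_*\xi$ and $K=\varpi(Q_0)$.

A vertex of $\cH$ within distance $T$ of $K$ equals $\varpi(u)$ for some $u$ within distance $T$ of a vertex $v\in Q_0$. The ball of radius $T+r$ around $v$ is connected and lies in the slab, so it lies in $Q$. Hence $u\in Q$ and $(\tilde B\xi)_u=(\tilde B\phi)_u=0$. By (\ref{eq:push}) and the injectivity used there, $(Bw)_{\varpi(u)}=0$.
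\end{IEEEproof}

\subsection{The condition number}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cond}]
Since $\kappa(\bA)\geq1$, we may assume $g\geq100r$. Assign the rows and columns of $\bA$ to vertices of $\cH$ through $\varphi$. The range is still $r$. Let $w$ be a unit vector given by Lemma \ref{lem:local}(a). Since $R+r<g/3$, it is supported on a set $U$ of at most $N/100$ agents.

Let $v$ be a unit vector in $\Null(\bA)$. By balance, its $\bx$-part has squared norm at least $1/2$, spread equally over the agents. Thus $(v'w)^2\leq\|v|_U\|^2\leq1-0.495$, and the distance from $w$ to $\Null(\bA)$ is at least $0.7$. It follows that
\[
0.7\,\sigma(\bA)\leq\|\bA w\|\leq\frac{7r}{R}\|\bA\|.
\]
Hence $\kappa(\bA)\geq R/(10r)\geq g/(100r)$.
\end{IEEEproof}

\subsection{The number of iterations}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rounds}]
(a) Append to $\bA$ the $m$ rows $q_i'x_i$, and call the result $B$. It has range $r$, and it has $n-m\geq1$ fewer rows than columns. View $B$ as a matrix on $\cH$, and take $w$, $K$ and the center $v_0$ of the ball from Lemma \ref{lem:local}(b). Let $U$ be the set of agents mapped within distance $g/3$ of $v_0$, and let $U^c$ be its complement.

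Let $\bar w\in\R^n$ be the sum of the components $x_i$ of $w$. Let $e$ have components $x_i=-\bar w/|U^c|$ for $i\in U^c$, and all other components zero. Put $\bz_0=w+e$ and $a_i=x_{i,0}$. Then $\sum_ia_i=0$, and $\bz_0$ with zero multipliers is a local start. The Cauchy--Schwarz inequality gives
\[
\|\bz_0\|^2=\|w\|^2+\frac{\|\bar w\|^2}{|U^c|}\leq\Big(1+\frac{|U|}{|U^c|}\Big)\|w\|^2\leq\frac{100}{99}\|w\|^2.
\]

At the start $\nabla_{\bz}\mathcal L_0=0$, and the other residuals form the vector $Bw+Be$. In $\cH$, the support of $Be$ is at distance more than $g/3-R-2r>T$ from $K$. So all residuals vanish within distance $T$ of $K$. Since $\varphi$ does not increase distances, the agents mapped into $K$ keep their variables. Therefore
\[
\|\bz\|^2\geq\|w|_K\|^2\geq\tfrac56\cdot\tfrac{99}{100}\|\bz_0\|^2\geq0.81\|\bz_0\|^2,
\]
which is the claim because $\bz^*=0$.

(b) Let $B$ be $\bS$ with the rows $q_i'x_i$ appended, so that $\|B\|^2\leq1/4$. Eliminating the multipliers from (\ref{eq:alg}) gives $\bz_1=\bz_0$ and $\bz_{k+2}=\bz_{k+1}-B'B\bz_k$. Thus $\bz_k=p_k(B'B)\bz_0$, where $p_0=p_1=1$ and $p_{k+2}(t)=p_{k+1}(t)-tp_k(t)$.

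For $0\leq t\leq1/4$ and $k\geq1$, induction shows that $p_{k+1}(t)/p_k(t)\in[1/2,1-t]$. Hence $t\,p_{k+1}(t)^2\leq t(1-t)^{2k}\leq1/(2k)$, and so $\|p_{k+1}(B'B)B'\|\leq(2k)^{-1/2}$. Since $\sum_ia_i=0$, we can write $\bz_0=\bS'u$ with $\|u\|\leq\|\bz_0\|/\sigma(\bS)=\sqrt8\,\kappa(\bS)\|\bz_0\|$. Padding $u$ with zeros gives $\bz_0=B'u$, and the bound follows.
\end{IEEEproof}

\section{Analysis of the constructions}
\label{sec:upper}

All lifts constructed below have the form $A\otimes I$, so we describe them for $n=1$.

\subsection{Supporting results}

We first allow ourselves to choose the network. The following system has levels of geometrically growing size, an idea also used in \cite{LPS}. Disagreement within a level is damped in the direction of the larger levels, while the level averages are controlled in the opposite direction.

\begin{lemma}
\label{lem:core}
There is a constant $\Delta$ with the following property. For each $M=2^{k+1}-1$, $k\geq1$, there is an $(M-1)\times M$ matrix $A_0$ with one row
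\[
(A_0\xi)_u=\xi_u-\sum_vP_{uv}\xi_v,\qquad P_{uv}\geq0,\quad\sum_vP_{uv}=1,
\]
for every index $u$ other than a distinguished index $o$. The matrix $P$ has fewer than $\Delta$ nonzero entries in each row and column, $\|A_0\|\leq3$, and
\begin{equation}
\label{eq:core}
\min_{\eta\in\R}\|\xi-\eta\one\|\leq11\|A_0\xi\|\qquad\text{for all }\xi.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $t\geq1$, choose a symmetric stochastic matrix $W_t$ of order $2^t$ that has norm at most $1/4$ on $\one^\perp$ and a bounded number of nonzero entries per row. For large $t$, take a fixed power of the lazy random walk on an expander of degree three, which exists by Proposition \ref{pro:examples}(b). For the remaining $t$, take the averaging matrix.

Write $\xi=(\xi^0,\ldots,\xi^k)$ with $\xi^t\in\R^{2^t}$, and let $E$ repeat each entry of a vector twice. Define $b=A_0\xi$ by
\[
b^t=\xi^t-\tfrac34W_t\xi^t-\tfrac14E\xi^{t-1},\qquad t=1,\ldots,k.
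\]
The rows have the stated form. The column sums of $P$ are at most $5/4$, so $\|A_0\|\leq1+\sqrt{5/4}\leq3$.

Split each $\xi^t$ into its constant part $\xi^t_\parallel$ and its zero-mean part $\xi^t_\perp$. Both $W_t$ and $E$ respect this splitting, and $E$ multiplies norms by $\sqrt2$. Subtract a multiple of $\one$ from $\xi$ so that $\xi^k_\parallel=0$, and note that $\xi^0_\perp=0$. The two parts of the equation for $b^t$ give
\[
\tfrac{13}{16}\|\xi^t_\perp\|\leq\tfrac{\sqrt2}4\|\xi^{t-1}_\perp\|+\|b^t\|,\qquad
\sqrt2\,\|\xi^{t-1}_\parallel\|\leq\|\xi^t_\parallel\|+4\|b^t\|.
\]
Taking Euclidean norms over $t=1,\ldots,k$, we get $(\frac{13}{16}-\frac{\sqrt2}4)\|\xi_\perp\|\leq\|b\|$ and $(\sqrt2-1)\|\xi_\parallel\|\leq4\|b\|$. Thus $\|\xi_\perp\|\leq3\|b\|$ and $\|\xi_\parallel\|\leq10\|b\|$, which implies (\ref{eq:core}).
\end{IEEEproof}

On the graph that joins $u\neq v$ when $P_{uv}>0$, the matrix $A_0$ is a plain regular lift of range one with $\kappa\leq33$. This graph has bounded degree. It is an expander by (\ref{eq:core}), since $\|A_0\xi\|^2\leq\sum_{u,v}P_{uv}(\xi_u-\xi_v)^2$.

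To move $A_0$ to a given expander we use a form of the minor embedding theorem of Krivelevich and Nenadov \cite{Kri}. The Appendix repeats their argument, since we need to control the sizes of the sets.

\begin{lemma}
\label{lem:minor}
Let $\G$ be a $(d,\gamma)$-expander. Put $\beta=\gamma/(4d)$ and $\nu=1+2\Delta\lceil\ln N/\ln(1+\beta/2)\rceil$. Let $\mathcal K$ be a graph with degrees at most $\Delta$ and at most $\beta N/(16\nu)$ vertices. Then there are disjoint connected sets $X_v$ of exactly $\nu$ agents each, indexed by the vertices of $\mathcal K$, such that an edge of $\G$ joins $X_u$ and $X_v$ whenever $u$ and $v$ are adjacent.
\end{lemma}

\subsection{Arbitrary networks}

The construction records the successive states of a local orthogonal circuit, as in the Feynman--Kitaev clock \cite{KSV}. The comparison with $\hat\bA$ uses the Chebyshev argument for the diameter \cite{CFM}.

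\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
Take a breadth-first spanning tree of depth $D$ with root $o$. Let $N_i$ be the size of the subtree of agent $i$, and let $e_i$ be the $i$th coordinate vector. For each agent $i$ at depth $t-1$, choose an orthogonal matrix on the coordinates of $i$ and its children that sends $e_i$ to the unit vector
\[
N_i^{-1/2}\Big(e_i+\sum_{j\text{ child of }i}\sqrt{N_j}\,e_j\Big).
\]
Let $U_t$ be the direct sum of these matrices, extended by the identity. By induction, $U_t\cdots U_1\sqrt Ne_o$ equals $1$ at depths less than $t$, equals $\sqrt{N_j}$ at each agent $j$ of depth $t$, and vanishes elsewhere. In particular $U_D\cdots U_1\sqrt Ne_o=\one$.

Use auxiliary vectors $y^0,\ldots,y^{D-1}\in\R^N$ and the constraints
\[
y^0_i=0\ \ (i\neq o),\qquad y^t-U_ty^{t-1}=0\ \ (1\leq t<D),\qquad D^{-1/2}\bx-U_Dy^{D-1}=0.
\]
Assigning the rows of each block of $U_t$ to the parent in that block gives range one. The solutions are the multiples of the one with $y^0=\sqrt{N/D}\,e_o$. It has $\bx=\one$ and $\|\by\|^2=N$, so $\bA$ is a balanced lift. The matrix $\bA$ is a difference of two contractions, hence $\|\bA\|\leq2$.

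For any $b$, the system $\bA\bz=b$ can be solved by forward substitution with $y^0_o=0$. This gives $\|y^t\|^2\leq(t+1)\|b\|^2$ and $\|\bx\|^2\leq D(D+1)\|b\|^2$. Thus $\|\bz\|^2\leq\frac32D(D+1)\|b\|^2\leq3D^2\|b\|^2$. So $\bA$ is regular and $\kappa(\bA)\leq2\sqrt3D\leq4D$.

Now let $\hat\bA$ be a balanced lift of range $r$, for any $n$, and write $\hat\kappa=\kappa(\hat\bA)$. Let $\Pi$ be the orthogonal projection on its nullspace. For all agents $i,j$, the $(x_i,x_j)$ block of $\Pi$ is $(NI+Y'Y)^{-1}$, whose eigenvalues are at least $1/(2N)$. The Chebyshev polynomial $p$ of degree $k$ for the interval $[\sigma(\hat\bA)^2,\|\hat\bA\|^2]$, normalized by $p(0)=1$, satisfies
\[
\|p(\hat\bA'\hat\bA)-\Pi\|\leq2\Big(\frac{\hat\kappa-1}{\hat\kappa+1}\Big)^k\leq2e^{-2k/\hat\kappa}.
\]
For $k=\lfloor\frac12\hat\kappa\ln(4N)\rfloor+1$ this is less than $1/(2N)$. Every $(x_i,x_j)$ block of $p(\hat\bA'\hat\bA)$ is then nonzero. This matrix has range $2rk$, so $D\leq2rk\leq2r\hat\kappa\ln(4N)$.
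\end{IEEEproof}

\subsection{Expanders without auxiliary variables}

\begin{IEEEproof}[Proof of Theorem \ref{thm:plain}]
Below, $C$ denotes constants that depend only on $d$ and $\gamma$. We may assume that $N$ is large, since spanning trees handle the finitely many remaining graphs.

Given the matrix of Lemma \ref{lem:core}, form a graph $\mathcal K$ with a vertex $u^+$ for each index $u$ and a vertex $u^-$ for each $u\neq o$. Join $u^-$ to $u^+$ and to every $v^+$ with $P_{uv}>0$. This graph has $2M-1$ vertices and degrees at most $\Delta$. Take the largest $M=2^{k+1}-1$ allowed by Lemma \ref{lem:minor}, and let $X$ be the union of the sets that the lemma provides. By maximality, $|X|\geq\beta N/48$.

\emph{The constraints.} The set $X_{u^+}$ will distribute the value $\xi_u$, and the set $X_{u^-}$ will form the sum $\sum_vP_{uv}\xi_v$. For $u\neq o$, fix neighbors $i_u\in X_{u^-}$ and $j_u\in X_{u^+}$. Fix any $j_o\in X_{o^+}$. Choose spanning trees of the sets, rooted at these agents. Each agent $i\neq j_o$ receives one row $x_i-\sum_j\omega_{ij}x_j$, as follows, where ``$i$ copies $j$'' means $\omega_{ij}=1$.
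\begin{itemize}
\item In $X_{u^+}$, every agent other than the root copies its parent. For $u\neq o$, the root $j_u$ copies $i_u$.
\item In $X_{u^-}$, for each $v$ with $P_{uv}>0$, fix an edge from $X_{u^-}$ to an agent $j_{uv}\in X_{v^+}$. Send a flow of value $P_{uv}$ from $i_u$ down the tree and across this edge. If $i\in X_{u^-}$ has positive total outflow, $\omega_{ij}$ is the fraction of it sent to $j$. Otherwise $i$ copies its parent.
\item An agent outside $X$ gives equal weights to all its neighbors.
\end{itemize}
The resulting matrix $A$ has $N-1$ rows and range one. It satisfies $A\one=0$ and $\|A\|\leq1+\sqrt d$. It remains to show that, for every $\bx$ and $b=A\bx$,
\begin{equation}
\label{eq:goal}
\min_{\eta\in\R}\|\bx-\eta\one\|\leq C\nu\|b\|.
\end{equation}
Indeed, (\ref{eq:goal}) shows that $A$ has rank $N-1$ and that $\kappa(A)\leq C\nu\leq C\log N$.

\emph{The estimate on $X$.} Put $b_{j_o}=0$, and let $\epsilon_v=\sum_{i\in X_v}|b_i|$ for each vertex $v$ of $\mathcal K$. Then $\sum_v\epsilon_v^2\leq\nu\|b\|^2$. Set $\xi_u=x_{j_u}$. Following the tree shows that $|x_i-\xi_u|\leq\epsilon_{u^+}$ for $i\in X_{u^+}$.

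Consider the Markov chain with transition probabilities $\omega_{ij}$, started at $i\in X_{u^-}$. It climbs to an agent with positive outflow, then descends, and leaves $X_{u^-}$ at one of the $j_{uv}$. It visits no agent twice before leaving. By repeated substitution, $x_i$ therefore differs by at most $\epsilon_{u^-}$ from a convex combination of the $x_{j_{uv}}$. For $i=i_u$ the coefficients are the flow values $P_{uv}$. Consequently
\begin{align}
|(A_0\xi)_u|&\leq\epsilon_{u^+}+\epsilon_{u^-}+\sum_vP_{uv}\,\epsilon_{v^+},\label{eq:sim}\\
|x_i|&\leq\epsilon_{u^-}+\sum_{v:\,P_{uv}>0}(|\xi_v|+\epsilon_{v^+}),\qquad i\in X_{u^-}.\label{eq:coll}
\end{align}
Since $P$ has boundedly many nonzero entries per row and column, (\ref{eq:sim}) gives $\|A_0\xi\|\leq C\sqrt\nu\|b\|$. Subtracting a multiple of $\one$ from $\bx$ does not change $b$, so by (\ref{eq:core}) we may assume $\|\xi\|\leq C\sqrt\nu\|b\|$. Each set has $\nu$ agents. Using (\ref{eq:coll}) and the bound on $X_{u^+}$, we obtain
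\[
\|\bx|_X\|^2\leq C\nu\Big(\|\xi\|^2+\sum_v\epsilon_v^2\Big)\leq C\nu^2\|b\|^2.
\]

\emph{The estimate outside $X$.} Let $w=\bx-\bx|_X$. It vanishes on $X$, so its squared distance to the multiples of $\one$ is at least $(|X|/N)\|w\|^2$. Also $|(L\bx)_i|\leq d|b_i|$ for $i\notin X$. Hence
\[
\frac{\gamma\beta}{48}\|w\|^2\leq w'Lw=w'L\bx-w'L(\bx|_X)\leq\|w\|\big(d\|b\|+2d\|\bx|_X\|\big).
\]
Thus $\|w\|\leq C\nu\|b\|$, which completes the proof of (\ref{eq:goal}).
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Atiyah} M. F. Atiyah. Elliptic operators, discrete groups and von Neumann algebras. \emph{Ast\'erisque}, 32--33:43--72, 1976.

\bibitem{BGKSV} E. Ben-Sasson, V. Guruswami, T. Kaufman, M. Sudan, and M. Viderman. Locally testable codes require redundant testers. \emph{SIAM J. Comput.}, 39(7):3230--3247, 2010.

\bibitem{Ber82} D. P. Bertsekas. \emph{Constrained Optimization and Lagrange Multiplier Methods}. Academic Press, 1982.

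\bibitem{Ber99} D. P. Bertsekas. \emph{Nonlinear Programming}. Athena Scientific, 2nd edition, 1999.

\bibitem{Chow} Y.-T. Chow, W. Shi, T. Wu, and W. Yin. Expander graph and communication-efficient decentralized optimization. arXiv:1612.00903, 2016.

\bibitem{CFM} F. R. K. Chung, V. Faber, and T. A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 7(3):443--457, 1994.

\bibitem{FS} D. Fern\'andez and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. \emph{SIAM J. Optim.}, 22(2):384--407, 2012.

\bibitem{FB} G. Fran\c{c}a and J. Bento. How is distributed ADMM affected by network topology? arXiv:1710.00889, 2017.

\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

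\bibitem{Higson} N. Higson. Counterexamples to the coarse Baum--Connes conjecture. Preprint, 1999.

\bibitem{KSV} A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi. \emph{Classical and Quantum Computation}. American Mathematical Society, 2002.

\bibitem{Kri} M. Krivelevich. Expanders -- how to find them, and what to find in them. In \emph{Surveys in Combinatorics 2019}. Cambridge University Press, 2019.

\bibitem{LPS} Y. T. Lee, R. Peng, and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.

\bibitem{LS} E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. \emph{Duke Math. J.}, 153(3):475--510, 2010.

\bibitem{MB} I. Matei and J. S. Baras. Nonlinear programming methods for distributed optimization. arXiv preprint, July 2017.

\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.

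\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{Proc. ICML}, 2017.

\bibitem{WY} R. Willett and G. Yu. Higher index theory for certain expanders and Gromov monster groups, I. \emph{Adv. Math.}, 229(3):1380--1416, 2012.

\bibitem{Yar} D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

\end{thebibliography}

\appendix

\subsection{Proofs of the supporting results on networks}

\begin{IEEEproof}[Proof of Proposition \ref{pro:examples}]
(a) Take $\cH=\G$. At radii below $g/2$, distinct non-backtracking paths from a vertex have distinct endpoints. The first sphere has at least three vertices, and each later sphere is at least twice as large as the previous one. So the size of a ball at least doubles when its radius grows by one. Since $g/3+7<g/2$, a ball of radius $g/3$ has at most $N/2^7$ vertices.

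(b) We use two results, each valid with high probability. First, for any fixed $\epsilon>0$ the second largest adjacency eigenvalue is at most $2\sqrt{d-1}+\epsilon$ \cite{Friedman}. This gives the expansion. Second, with $s=\lfloor\frac15\log_{d-1}N\rfloor$, every ball of radius $s$ induces a subgraph with at most one cycle \cite[Lemma 2.1]{LS}. Note that $g=\lfloor s/2\rfloor$.

Call a cycle short if its length is at most $s$. Distinct short cycles are more than $s/2$ apart, since otherwise a ball of radius $s$ would contain both. Contract the edges of every short cycle. Let $\cH$ be the result and $\varphi$ the quotient map.

A cycle of $\cH$ of length at most $s/2$, including a loop or a double edge, would contain at most one contracted vertex. Inserting an arc of length at most $s/2$ at that vertex would give a short cycle of $\G$ with an uncontracted edge, which is impossible. Thus $\cH$ has no cycle shorter than $g$.

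A ball of radius $g/3$ in $\cH$ also contains at most one contracted vertex. Its preimage therefore lies in a ball of $\G$ of radius $g/3+s/2\leq s$, which has $O(N^{1/5})$ agents.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:minor}]
For a set $Q$ of agents, let $\partial Q$ be the set of its neighbors outside $Q$. At least $\gamma|Q|(1-|Q|/N)$ edges leave $Q$. Hence $|\partial Q|\geq\beta|Q|$ whenever $|Q|\leq3N/4$. Note that $\beta\leq1/2$, and that we may assume $\nu\leq\beta N/16$.

We maintain a partition of the agents into a discarded set $Z$, a free set $F$, and sets $X_v$ that satisfy the conclusion for an induced subgraph of $\mathcal K$. We also maintain the inequality
\begin{equation}
\label{eq:inv}
|\partial Z\cap F|\leq\beta|Z|/2.
\end{equation}
Initially all agents are free. While $|Z|<N/4$ and some vertex of $\mathcal K$ has no set, perform the first applicable step below.
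\begin{enumerate}
\item If some $X_v$ has no neighbor in $F$, move it to $Z$.
\item If a nonempty $Q\subset F$ has $|Q|\leq|F|/2$ and $|\partial Q\cap F|\leq\beta|Q|/2$, move it to $Z$.
\item Otherwise, balls in the subgraph induced by $F$ grow by a factor $1+\beta/2$ until they contain more than half of $F$. This subgraph is thus connected, with diameter at most $(\nu-1)/\Delta$. Choose a vertex $v$ of $\mathcal K$ that has no set. For each neighbor $u$ of $v$ that has a set, choose a free agent adjacent to $X_u$. Join these at most $\Delta$ agents to one free agent by shortest paths in $F$. Enlarge the union to a connected set $X_v\subset F$ of exactly $\nu$ agents, which is possible since $|F|\geq N/2$. Remove $X_v$ from $F$.
\end{enumerate}
Each step preserves (\ref{eq:inv}). It either enlarges $Z$, or keeps $Z$ and adds a set, so the procedure stops.

Suppose it stops with $|Z|\geq N/4$. The last step discarded at most half of the agents outside the previous $Z$, so $|Z|\leq5N/8$. The sets $X_v$ contain at most $\beta N/16$ agents in total. Therefore
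\[
\beta|Z|\leq|\partial Z|\leq\beta|Z|/2+\beta N/16,
\]
which gives $|Z|\leq N/8$, a contradiction. So the procedure stops with a set for every vertex of $\mathcal K$.
\end{IEEEproof}

\subsection{Proof of the supporting result on rates of convergence}

\begin{IEEEproof}[Proof of Proposition \ref{pro:rates}]
(a) In singular vector coordinates, (\ref{eq:alg}) acts as $1-\alpha$ on $\Null(\bA)$ and as
\[
K_s=\begin{pmatrix}1-\alpha(1+cs^2)&-\alpha s\\ \alpha s&1\end{pmatrix}
\]
for each nonzero singular value $s$. The eigenvalues of $K_s$ are $1-\alpha\zeta_1$ and $1-\alpha\zeta_2$, where $\zeta_1+\zeta_2=1+cs^2$ and $\zeta_1\zeta_2=s^2$.

Suppose that $\rho<1$. Then $|\alpha\zeta_1|$ and $|\alpha\zeta_2|$ are at most $2$, so $\alpha\|\bA\|\leq2$. For $s=\sigma(\bA)$, one of the $\zeta_j$ has modulus at most $s$. Thus $\rho\geq1-2/\kappa$.

If $c=0$, then $\det K_s=1-\alpha+\alpha^2s^2<1$ gives $\alpha\|\bA\|^2<1$. One of the $\zeta_j$ has modulus at least $1/2$, so the other has modulus at most $2s^2$. Taking $s=\sigma(\bA)$ gives $\rho\geq1-2/\kappa^2$.

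For the upper bound on $t_1$, take $\alpha=1$ and $\|\bA\|=1/2$. The eigenvalues $\frac12(1\pm\sqrt{1-4s^2})$ lie in $[0,1-s^2]$, so $\rho\leq1-1/(4\kappa^2)$.

For $t_2$ we use the heavy-ball tuning \cite{Polyak}. Put $\rho_0=(\kappa-1)/(\kappa+1)$ and $c=\alpha=1-\rho_0^2$. Scale $\bA$ so that $\alpha\|\bA\|=1+\rho_0$, which gives $\alpha\sigma(\bA)=1-\rho_0$. Then $\det K_s=\rho_0^2$ and $|\mathrm{tr}\,K_s|=|1+\rho_0^2-\alpha^2s^2|\leq2\rho_0$. Hence $\rho=\rho_0=1-2/(\kappa+1)$.

(b) It suffices to take $n=1$. Let $v$ be a vertex whose removal splits the tree into components of at most $N/2$ agents each. Some union $Q$ of these components has $N/4\leq|Q|\leq N/2$: take a single component of size at least $N/4$ if there is one, and otherwise add components until that size is reached. The vector $\one|_Q$ violates only constraints on edges at $v$, so $\|\bA(\one|_Q)\|\leq\|\bA e_v\|\leq\|\bA\|$. Its squared distance to $\Null(\bA)$ is $|Q|(1-|Q|/N)\geq3N/16$. Hence $\kappa^2\geq3N/16$.
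\end{IEEEproof}

\end{document}
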